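\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\sD{\mathcal{D}}\def\sH{\mathcal{H}}\def\sT{\mathcal{T}}
\def\sA{\mathcal{A}}\def\sL{\mathcal{L}}\def\sN{\mathcal{N}}
\def\sF{\mathcal{F}}\def\sZ{\mathcal{Z}}
\def\E{\mathbb{E}}\def\1{\mathbf{1}}\def\eps{\varepsilon}
\def\opt{\operatorname{opt}}\def\fd{\mathfrak{d}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\title{The Minimax Rate for Multi-View Histograms\\ at Every Dimension and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A multi-view histogram is a mixture of $k$ separable histograms with $b$ bins along each of $d$ axes. It has about $dbk$ parameters, and existing guarantees for estimating it exceed this count by logarithmic factors. We determine the minimax $L^1$ risk up to absolute constants, simultaneously in $d$, $b$, $k$ and the sample size $n$. For $d,b\ge2$, $k\le b^{\lfloor d/2\rfloor}$ and $n\ge dbk$ it is of order
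\[
\sqrt{\frac{dbk}{n}\,\log\Big(2+\min\Big\{d,\ \log k,\ \log\frac{n}{dbk}\Big\}\Big)}.
\]
For an arbitrary target density the same rate holds in an oracle inequality with any fixed leading constant larger than three. The main work lies in two local entropy bounds, neither of which contains a logarithm of the dimension. One is uniform in the number of components and the other is uniform in the accuracy.
\end{abstract}

\section{Introduction}
A histogram on $[0,1)^d$ with $b$ bins per axis needs on the order of $b^d$ samples. Restricting the dependence between features can reduce this drastically. In a \emph{multi-view model} the features are independent given a hidden label with $k$ values:
\begin{equation}\label{eqn:model}
q(x_1,\ldots,x_d)=\sum_{i=1}^k w_i\,q_{i,1}(x_1)\cdots q_{i,d}(x_d).
\end{equation}
Let $\sH_{d,b}^k$ be the set of densities (\ref{eqn:model}) whose factors are histograms with $b$ equal bins, and let $\opt(p)$ be the $L^1$ distance from a density $p$ to this set. Vandermeulen \cite[Theorem 2.1]{v20} proved that, for fixed $d$, an estimator $V_n\in\sH_{d,b}^k$ satisfies
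\begin{equation}\label{eqn:goal}
\sup_p P\big(\|V_n-p\|>3\opt(p)+\eps\big)\to0\qquad\text{for every }\eps>0
\end{equation}
provided $n/(bk\log b+k\log k)\to\infty$. He also suggested that $dbk$ is the better measure of sample complexity.

In this paper we find the sample complexity as a function of all four parameters. For $k\le b^{\lfloor d/2\rfloor}$, estimating a member of $\sH_{d,b}^k$ to small error $\eps$ takes
\begin{equation}\label{eqn:answer}
\Theta\Big(\frac{dbk}{\eps^2}\log\Lambda(\eps)\Big)\ \text{samples},\qquad
\Lambda(\eps)\triangleq2+\min\{d,\ \log k,\ \log(1/\eps)\},
\end{equation}
with absolute constants. The same number gives error $(3+\xi)\opt(p)+\eps$ for any density $p$ and any fixed $\xi>0$. Each entry of the minimum requires its own upper bound. The entry $d$ comes from counting degrees. The entry $\log(1/\eps)$ comes from showing that few product distributions can stay comparable to a given density, and that all other components can be thinned at random. The entry $\log k$ comes from positivity of the weights, which forces the heavy components of nearby mixtures close to a set of small dimension. Section \ref{sec:theory} states these results and Appendix \ref{appx} completes the proofs.

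\subsection{Previous Work}
The closest result is due to Vandermeulen and Ledent \cite[Proposition 2.1]{vl21}, who obtain the constant three with remainder of order $\sqrt{dbk\log(dbkn)/n}$. The general reduction for mixtures in \cite{abm18} costs a factor $k\log k/\eps^2$ over learning one component. For $d=2$, efficient estimators attain $\sqrt{bk/n}$ up to logarithms \cite{jo20,ckt24}. For higher orders, Tang et al.\ \cite{tang26} prove a lower bound of order $\sqrt{bk/n}$ and analyze spectral estimators. Their upper bounds have constants depending on $d$, and are near-optimal at bounded rank or under a balance condition.

Warren's bound on sign patterns \cite{warren68}, applied to tensor models in \cite{kr21}, combines with Yatracos' estimator \cite{yatracos85} to give remainder $\sqrt{dbk\log(2d)/n}$. We therefore regard the entry $d$ in (\ref{eqn:answer}), and with it the case of fixed dimension, as standard. For Gaussian location mixtures with bounded means, Doss et al.\ \cite{doss23} remove logarithms by local entropy, with constants depending on $k$.

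We borrow several techniques. Our selection rule is a smoothed form of the modified minimum distance estimate of \cite{ms08}, analyzed by local entropy in the tradition of Le Cam and Birg\'e \cite{birge83}. Random thinning is Maurey's method \cite{pisier81}, and the weight update in Lemma \ref{lem:list} is that of \cite{oll17}. Lemma \ref{lem:rank} is in the spirit of the rank argument of \cite{rbg01}, and Lemma \ref{lem:pivot} uses the maximal volume principle \cite{gt01}. That the components of a mixture lie near a low-dimensional set cut out by polynomials is an idea of Diakonikolas and Kane \cite{dk20}. Our version uses trees like Littlestone's \cite{l88} and a perturbation from the critical point method \cite{bpr06}.

\section{Theoretical Results}\label{sec:theory}
We bound the entropy of small balls in $\sH_{d,b}^k$, turn that bound into an estimator, and then show that the resulting rate is optimal.

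\subsection{Notation}
Throughout, $d,b\ge2$ and $D\triangleq dbk$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We let $t_0$ be a sufficiently large absolute constant and $\eps_0$ a sufficiently small one. The set of densities on $[0,1)^d$ is $\sD_d$. Unmarked norms are $L^1$ or $\ell^1$, and $\wedge$ is the pointwise minimum.

We identify histograms isometrically with probability tensors on $\Omega=[b]^d$, and write $\sT$ for the set corresponding to $\sH_{d,b}^k$. A \emph{product tensor} $Q=\prod_jQ_j$ is an outer product of probability vectors, and $Q_S=\prod_{j\in S}Q_j$ for $S\subset[d]$. Members of $\sT$ are written $\sum_{i\le k}w_iQ^i$ with $w_i>0$. For product tensors put
\[
h(Q,B)^2\triangleq\sum_j\big\|\sqrt{Q_j}-\sqrt{B_j}\big\|_2^2 .
\]
This is a Euclidean distance in $\mathbb{R}^{db}$. Since the Hellinger affinity is multiplicative,
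\begin{equation}\label{eqn:hell}
\|Q-B\|\le2h(Q,B),\qquad h(Q,B)^2\le-2\log\|Q\wedge B\|.
\end{equation}
The last quantity is at most $2\|Q-B\|$ when $\|Q-B\|\le1$. The \emph{volume bound} is the fact that a set of diameter $R$ in an $m$-dimensional normed space splits into at most $(1+4R/\rho)^m$ parts of diameter at most $\rho$.

Given an entrywise positive probability tensor $r$ and $\delta>0$, define a pseudometric on $\mathbb{R}^\Omega$ by
\[
\fd(g,g')\triangleq\E_r|\sin(\vartheta_g-\vartheta_{g'})|,\qquad \vartheta_g\triangleq\arctan\frac{g-r}{\delta r}.
\]
For every $E\subset\Omega$,
\begin{equation}\label{eqn:fd}
\fd(g,g')\le r(E)+\delta^{-1}\|(g-g')\1_{E^c}\|.
\end{equation}
For $\sA\subset\mathbb{R}^\Omega$, let $H_\sA(s)$ be the dimension of the space of restrictions to $\sA$ of polynomials of degree at most $s$. For $K\ge2$ we call $\sA$ \emph{$K$-simple} if $H_\sA(s)\le(K(1+s/D))^{CD}$ for all $s$.

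\subsection{Preliminary Results}
We prove Lemma \ref{lem:select} here. The other lemmas are proved in full in the appendix. The first two reduce entropy bounds to approximation by polynomials of low degree.

\begin{lem}\label{lem:rank}
Let $0<\alpha\le1/2$. Suppose $q_1,\ldots,q_P$ are $\alpha$-separated in $\fd$ and each is within $\alpha/4$ of a member of a $K$-simple set $\sA$. Then $\log P\le CD\log(K/\alpha)$.
\end{lem}

\begin{lem}\label{lem:taylor}
Let $Q$ be a product tensor and $0<\rho\le1/2$. Suppose that either
\begin{itemize}
\item[(i)] $Q=\prod_j(\sqrt{B_j}+y_j)^2$ for a product tensor $B$, with $y_j=\sqrt{Q_j}-\sqrt{B_j}$ and $h(Q,B)\le\rho$; or
\item[(ii)] $Q=\prod_j(B_j+y_j)$ for real vectors $B_j$, with $y_j=Q_j-B_j$ and $\sum_j\|y_j\|\le\rho/2$.
\end{itemize}
Then discarding the terms of degree greater than $m$ in $y$ changes $Q$ by at most $8\rho^m$.
\end{lem}

Call a product tensor $Q$ \emph{$t$-aligned} with $r$ if $Q_j(a)\ge e^{-t}/(db)$ for all $j,a$ and, for some $w>0$, the function $Z=\log(wQ/r)$ satisfies
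\begin{equation}\label{eqn:aligned}
Q(|Z|\le t)\ge e^{-t}+t^{-1}Q(Z>t).
\end{equation}
Covering all product tensors takes $d^{\Theta(db)}$ balls of constant radius. The aligned ones are much easier to cover, whatever $r$ is.

\begin{lem}\label{lem:aligned}
For every positive probability tensor $r$ and $t\ge t_0$, the tensors that are $t$-aligned with $r$ have a $1/t$-net in $h$ of size at most $t^{Cdb}$.
\end{lem}

Components that become aligned only at large $t$ can be subsampled, which gives the next lemma.

\begin{lem}\label{lem:thin}
Let $r$ be a positive probability tensor and $T\ge t_0$ an integer. There is a collection of at most $T^{CD}$ tuples $(B^1,\ldots,B^l)$ of product tensors, $l\le k$, with the following property. For every $q\in\sT$ there are a tuple, a set $E$ with $r(E)\le e^{-T}$, and a combination $g=\sum_{i\le l}v_iQ^i$ of product tensors with $v_i\ge0$, $\sum v_i\le4$ and $h(Q^i,B^i)\le1/T$, such that
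\[
\|(q-g)\1_{E^c}\|\le C\big(e^{-T/2}+\|q-r\|/T\big).
\]
\end{lem}

The next lemma is the source of the bound that is uniform in the accuracy. It needs no separation or identifiability assumption.

\begin{lem}\label{lem:pivot}
Let $q=\sum w_iQ^i$ and $r=\sum w'_lR^l$ lie in $\sT$, with $\|q-r\|\le\delta$. For any family of disjoint blocks $S\subset[d]$ there are sets of \emph{pivots} $I_S\subset[k]$ with $\sum_S|I_S|\le k$ such that, for all $i$ and $S$, the tensor $Q^i_S$ is within $2k^2\sqrt{\delta/w_i}$ of
\[
F_S\triangleq\operatorname{span}\big(\{R^l_S:l\in[k]\}\cup\{Q^l_S:l\in I_S\}\big).
\]
\end{lem}

Together these give our local entropy bound.

\begin{lem}\label{lem:entropy}
Let $r\in\sT$ be positive, $0<\eps,\alpha\le1/2$ and $\delta\ge\eps$. Every subset of $\{q\in\sT:\|q-r\|\le\delta\}$ that is $\alpha$-separated in $\fd$ has at most $(\Lambda(\eps)/\alpha)^{CD}$ elements.
\end{lem}

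The estimator has two stages. The first uses part of the data to reduce the model to a finite list, and the second selects from the list.

\begin{lem}\label{lem:list}
Let $\eps\le\eps_0$. From at most $2D\eps^{-2}$ samples of any $p\in\sD_d$ one can construct a list $\sL\subset\sT$ of positive histograms with $\log|\sL|\le CD\log(1/\eps)$ and $\E\min_{q\in\sL}\|q-p\|\le\opt(p)+C\eps$.
\end{lem}

\begin{lem}\label{lem:select}
Let $\eps\le\eps_0$ and $0<\xi\le1/10$. Let $\sL\subset\sT$ be a fixed list of positive histograms with $\log|\sL|\le CD\log(1/\eps)$. From $n\ge D\eps^{-2}\log(\Lambda(\eps)/\xi)$ samples of any $p\in\sD_d$ one can select $V\in\sL$ with
\[
\E\Big(\|V-p\|-(3+20\xi)\min_{q\in\sL}\|q-p\|\Big)_+\le C\eps.
\]
\end{lem}
\begin{proof}
For $q,q'\in\sL$ let $\delta_{q,q'}$ be the least number $2^j\eps$, $j\ge0$, that is at least $\|q-q'\|$. Let $\phi_{q,q'}$ be the function $(q-q')/(\xi\delta_{q,q'}(q+q'))$ clipped to $[-1,1]$. Then $\phi_{q',q}=-\phi_{q,q'}$ and
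\[
\langle\phi_{q,q'},q-q'\rangle\ge\|q-q'\|-\xi\delta_{q,q'}/2.
\]
With $P_n$ the empirical measure, let $V$ minimize
\[
W(q)=\max_{q'\in\sL}\big[\langle\phi_{q,q'},q-P_n\rangle-\xi\delta_{q,q'}\big].
\]
Let $r\in\sL$ be closest to $p$. Then $\langle\phi_{V,r},V-r\rangle\le W(V)+W(r)+2\xi\delta_{V,r}$ and $\delta_{V,r}\le2\|V-r\|+\eps$, so
\begin{equation}\label{eqn:basic}
(1-5\xi)\|V-r\|\le2W(r)+\eps.
\end{equation}
Couple each observation maximally with a draw from $r$, and let $P_n'$ be the empirical measure of these draws. Let $U$ be twice the fraction of pairs that differ. It has mean $\|p-r\|$ and variance at most $1/n$. Moreover
\[
W(r)\le U+\max_j(Y_j-\xi2^j\eps),\qquad Y_j=\max_{q:\,\delta_{q,r}=2^j\eps}|\langle\phi_{q,r},P'_n-r\rangle|.
\]

Fix $\delta=2^j\eps$. For $q$ in the last maximum, $f=(q-r)/(\delta r)$ satisfies $\E_r|f|\le1$. The test $\phi_{q,r}$ is the clipping of $f/(\xi(2+\delta f))$, which is $(2/\xi)$-Lipschitz in $f\ge-1/\delta$. Treating separately the points where one of two such functions $f$ exceeds $K\ge1$ in absolute value gives
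\[
\E_r|\phi_{q,r}-\phi_{q',r}|^2\le8/K+8K^2\fd(q,q')/\xi.
\]
Apply Lemma \ref{lem:entropy} with $K=4^{i+2}$ and $\alpha=\xi K^{-3}$. The tests then have a $2^{-i}$-net in $L^2(r)$ of log-size at most $H_i=CD(i+\log(\Lambda(\eps)/\xi))$. Chain through these nets up to $I=\lceil\log_2(1/\eps)\rceil$, and use $\log|\sL|\le H_{I+1}$ for the last link. Bernstein's maximal inequality gives
\[
\E Y_j\le C\sum_{i=0}^{I+1}\Big(2^{-i}\sqrt{H_i/n}+H_i/n\Big)\le C\eps+CI^2\eps^2\le C\eps.
\]
By bounded differences, $P(Y_j>\E Y_j+x)\le e^{-nx^2/2}$. Hence
\[
\E\max_j(Y_j-\E Y_j-\xi2^j\eps)_+^2\le\frac2n\sum_{j\ge0}e^{-n\xi^24^j\eps^2/2}\le\frac{C\log(1/\xi)}n\le C\eps^2.
\]
Thus $\E(W(r)-\|p-r\|)_+\le C\eps$. The lemma follows from (\ref{eqn:basic}), the triangle inequality, and $1+2/(1-5\xi)\le3+20\xi$.
\end{proof}

\subsection{Main Theoretical Results}
Our central result places no restriction on $k$ or on the target density.

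\begin{thm}\label{thm:upper}
Let $0<\eps,\xi<1$ and $n\ge C\,dbk\,\eps^{-2}\log(\Lambda(\eps)/\xi)$. There is an estimator $V_n\in\sH_{d,b}^k$, a function of $n$ independent samples from $p$, such that
\[
\sup_{p\in\sD_d}\E\big(\|V_n-p\|-(3+\xi)\opt(p)\big)_+\le\eps.
\]
\end{thm}
\begin{proof}
Apply Lemmas \ref{lem:list} and \ref{lem:select} to disjoint parts of the sample, with $c\eps$ and $\xi/20$ in place of $\eps$ and $\xi$. The two errors add because $\min_{q\in\sL}\|q-p\|-\opt(p)$ is nonnegative.
\end{proof}

This sample size is necessary even if the model is correct and the estimator may output any density.

\begin{thm}\label{thm:lower}
Let $k\le b^{\lfloor d/2\rfloor}$, $\eps\le\eps_0$ and $n\le c\,dbk\,\eps^{-2}\log\Lambda(\eps)$. Every estimator $V_n$ has $\sup_{p\in\sH_{d,b}^k}\E\|V_n-p\|\ge\eps$.
\end{thm}

\begin{cor}\label{cor:minimax}
For all $d,b\ge2$, $1\le k\le b^{\lfloor d/2\rfloor}$ and $n\ge1$, up to absolute constants,
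\[
\inf_{V_n}\sup_{p\in\sH_{d,b}^k}\E\|V_n-p\|\asymp
1\wedge\sqrt{\frac Dn\log\Big(2+\min\Big\{d,\log k,\log\Big(1+\frac nD\Big)\Big\}\Big)}.
\]
\end{cor}
\begin{proof}
If $n/D$ is large, take $\eps$ in the two theorems to be constant multiples of the right side, so that $\log(1/\eps)\asymp\log(n/D)$. If $n/D$ is bounded, use Theorem \ref{thm:lower} with a small constant $\eps$.
\end{proof}

In particular the theorem of \cite{v20} holds under the weakest possible condition, and the dimension may grow.

\begin{cor}
Let $d,b,k$ depend on $n$. If $n/(dbk)\to\infty$, some $V_n\in\sH_{d,b}^k$ satisfies (\ref{eqn:goal}). If $k\le b^{\lfloor d/2\rfloor}$, this condition is also necessary.
\end{cor}
\begin{proof}
Let $\xi=\eps\to0$ slowly in Theorem \ref{thm:upper}, and use $\opt(p)\le2$ and Markov's inequality. If $n/D$ is bounded along a subsequence, the risk there is bounded below. This contradicts (\ref{eqn:goal}) because the loss is at most two.
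\end{proof}

\subsection{Discussion}
In the range of Corollary \ref{cor:minimax}, which contains the range $k\le b$ of the lower bound in \cite{v20}, the count $dbk/\eps^2$ is correct exactly when $\min\{d,k,1/\eps\}$ is bounded. For example, a mixture of a bounded number of separable histograms is estimated at rate $\sqrt{db/n}$, uniformly in $d$, $b$ and $n$. Some upper limit on $k$ is needed in the lower bound, since the model contains every histogram once $k\ge b^{d-1}$.

The choice $\xi=1/\Lambda(\eps)$ does not change the order of the sample size. A leading constant of exactly three follows from $\xi=\eps$, which replaces $\log\Lambda(\eps)$ by $\log(2/\eps)$. We do not claim that this replacement is necessary.

\section{Conclusion}
We have determined the minimax $L^1$ rate for multi-view histograms, with constants that depend on none of the parameters. Like the estimator of \cite{v20}, ours is not computationally practical, so we report no experiments. We have not treated the Tucker model of \cite{v20}, whose shared factors prevent us from thinning components independently.

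\appendix
\section{Deferred Proofs}\label{appx}
We use three published results.
\begin{itemize}
\item[(T1)] \cite{rogozin61} Fix $\ell>0$, and let $\mathcal{Q}(Y)$ be the largest probability that $Y$ gives to a closed interval of length $\ell$. For independent $Y_j$, $\mathcal{Q}(\sum Y_j)\le C(\sum_j(1-\mathcal{Q}(Y_j)))^{-1/2}$.
\item[(T2)] \cite[Theorems 1.1 and 1.2]{kr05} Let $X_j$ be independent. Let $Y$ be a maximum of finitely many sums $\sum_jf_j(X_j)$, each with variance at most $v$ and with centered summands bounded by $2$. Then $P(|Y-\E Y|\ge x)\le2\exp(-x^2/(2v+8\E Y+6x))$.
\item[(T3)] (\cite[Proposition 4.5]{cfs13}, and Berry--Esseen for $z<0$.) Let $Y$ be a sum of independent centered variables bounded by $2$, with variance $\sigma^2\ge1$, and let $\Phi$ be the normal distribution function. For $|z|<\sigma^{1/3}$, the ratio $P(Y>z\sigma)/(1-\Phi(z))$ is within $C(1+|z|^3)/\sigma$ of one.
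\end{itemize}
We also use two ways of building $K$-simple sets.
\begin{itemize}
\item[(S1)] A union of $K^{CD}$ such sets, or the Minkowski sum of two, is $K$-simple. Indeed $H$ is subadditive under unions and submultiplicative under sums.
\item[(S2)] Consider a polynomial map of degree at most $K^C$ in at most $CD$ \emph{outer} variables, and of degree at most $\Delta$ in $D'$ \emph{inner} variables. Its image is $K$-simple if $D'\log(2\Delta)\le CD$. This follows by counting monomials in each group of variables, using $\binom{s\Delta+D'}{D'}\le e^D(e\Delta(1+s/D))^{D'}$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
The approximants $g_1,\ldots,g_P\in\sA$ are $\alpha/2$-separated, so $\E_r\cos^2(\vartheta_{g_i}-\vartheta_{g_j})\le1-\alpha^2/4$ for $i\ne j$. Draw $x_1,\ldots,x_s$ independently from $r$, where $s=\lfloor8\alpha^{-2}\log P\rfloor+1$. The Gram matrix $G$ of the unit vectors
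\[
\bigotimes_{l\le s}\big(\cos\vartheta_{g_i}(x_l),\ \sin\vartheta_{g_i}(x_l)\big),\qquad i\le P,
\]
satisfies $\E\|G-I\|_F^2\le P^2e^{-s\alpha^2/4}<1$. For some draw they are therefore linearly independent. The $i$th vector is a nonzero multiple of $\bigotimes_l(\delta r(x_l),g_i(x_l)-r(x_l))$, whose entries are polynomials of degree at most $s$ in $g_i$. Hence $P\le H_\sA(s)$. With $y=D^{-1}\log P$ this gives $y\le C\log(K(2+8y/\alpha^2))$, and so $y\le C\log(K/\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Replace $y$ by $zy$, for complex $z$ with $|z|=1/\rho$. In case (i) the resulting tensor has norm $\prod_j(1+(|z|^2-\operatorname{Re}z)\|y_j\|_2^2)\le e^2$. In case (ii) it equals $\prod_j(Q_j+(z-1)y_j)$ and has norm at most $e$. By Cauchy's estimate the part of degree $l$ has norm at most $e^2\rho^l$. Sum over $l>m$.
\end{proof}

The proof of Lemma \ref{lem:aligned} needs the following statement. It says that if the upper tails of many additive functions all drop near one threshold function, then many of them are close together.

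\begin{lem}\label{lem:shrink}
Let $t\ge t_0$, $d\ge t^{36}$, and let $\nu$ be a product tensor. Let $\sF$ be a finite family of functions $\sum_jf_j(x_j)$ with $\E_{\nu_j}f_j=0$ and $|f_j|\le1$. Suppose a function $G$ satisfies
\begin{equation}\label{eqn:drop}
\nu(f>G-3t)\ge(1+1/t)\,\nu(f>G)+e^{-t}\qquad\text{for all }f\in\sF.
\end{equation}
Then some $L^2(\nu)$ ball of radius $2t^{18}$ contains at least $e^{-d}|\sF|$ members.
\end{lem}
\begin{proof}
Distances in this proof are in $L^2(\nu)$. Put $\kappa=t^{-8}$ and $\gamma=t^{-2}$. Among closed balls with center $f_0\in\operatorname{Conv}\sF$ and radius $R\ge t^{18}$, choose one maximizing $|S|R^{-t^{18}}$, where $S$ is the set of members in the ball. Comparison with radius $2\sqrt d$ gives $|S|\ge(2\sqrt d)^{-t^{18}}|\sF|\ge e^{-d}|\sF|$. Suppose for contradiction that $R>2t^{18}$. By maximality, at least half of $S$ is further than $R/2$ from $f_0$. Write these members as $f_0+\Delta_1,\ldots,f_0+\Delta_K$.

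\emph{Large averages are short.} If $a\in[0,1]^K$ and $\sum a_i\ge e^{-3t}|S|$, then $\bar\Delta=\sum a_i\Delta_i/\sum a_i$ has norm at most $\kappa R$. Otherwise the weighted mean of $\|\Delta_i-\bar\Delta\|_2^2$ is at most $(1-\kappa^2)R^2$. By Markov's inequality, the ball about $f_0+\bar\Delta$ of radius $R\sqrt{1-\kappa^2/2}$ then has at least $\kappa^2e^{-3t}|S|/2$ members. Maximality allows it at most $e^{-t^2/4}|S|$, which is fewer.

\emph{Quantiles hardly depend on $x$.} Let $N_x(a)$ be the fraction of indices $i$ with $\Delta_i(x)>a$. Let $\varphi_x(u)$ be the $\lceil uK\rceil$th largest of the $\Delta_i(x)$, so that $\varphi_x(u)>a$ exactly when $N_x(a)\ge u$. Put $u_l=(1+\gamma)^{-l}$ for $0\le l\le L$, where $L\le3t^3$ is the first index with $u_L\le e^{-2t}$. For $u$ on this grid let
\[
Y_u(x)=\frac1u\int_0^u\varphi_x=\max\Big\{\frac{\sum a_i\Delta_i(x)}{uK}:a\in[0,1]^K,\ \sum a_i=uK\Big\}.
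\]
The maximum is attained at a vertex, and each sum in it has variance at most $\kappa^2R^2$. By convexity $e^{Y_u/R}\le(uK)^{-1}\sum_ie^{\Delta_i/R}$. Since $\E e^{\Delta_i/R}\le e$, we get $\E Y_u\le3tR$. By (T2), $|Y_u-\E Y_u|\le t\kappa R$ except with probability $2e^{-t^2/3}$. Call $x$ \emph{typical} if this holds on the whole grid. Atypical points have mass at most $e^{-2t}$.

The mean of $\varphi_x$ on $[u_{l+1},u_l]$ is $((1+\gamma)Y_{u_l}-Y_{u_{l+1}})/\gamma$. For typical $x,x'$ these means differ by at most $\omega=6t^{-5}R$, so $\varphi_x(u_l)\le\varphi_{x'}(u_{l+1})+\omega$. Thus, for $l<L$, $N_x(a+\omega)\ge u_l$ implies $N_{x'}(a)\ge u_{l+1}$. It follows that
\begin{equation}\label{eqn:compare}
N_x(a+\omega)\le(1+\gamma)^2N_{x'}(a)+2e^{-2t}\qquad\text{for all }a.
\end{equation}

\emph{Each tail varies slowly.} Let $\sigma=\|\Delta_i\|_2>R/2\ge t^{18}$ and $s=2\omega+3t\le t^{-4}\sigma$. Then
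\begin{equation}\label{eqn:hazard}
\nu(\Delta_i>a-s)\le(1+\gamma)\nu(\Delta_i>a)+e^{-2t}\qquad\text{for all }a.
\end{equation}
For $|a|\le t\sigma$ this follows from (T3), since the normal hazard rate at $z$ is at most $|z|+1$. For $a>t\sigma$ the left side is at most $e^{-2t}$, by (T3) at $z=t-1$. For $a<-t\sigma$ the right side is at least one, by (T3) at $z=-t$.

Let $\bar N(a)=\E_{x\sim\nu}N_x(a)$. Averaging (\ref{eqn:compare}) over either of its two points, and using (\ref{eqn:hazard}) in between, gives for typical $x$ and all $a$
\begin{align*}
N_x(a-3t)&\le(1+\gamma)^2\bar N(a-3t-\omega)+Ce^{-2t}\\
&\le(1+\gamma)^3\bar N(a+\omega)+Ce^{-2t}\le(1+\gamma)^5N_x(a)+Ce^{-2t}.
\end{align*}
Set $a=G(x)-f_0(x)$ and integrate. Since $(1+\gamma)^5\le1+1/t$, comparison with (\ref{eqn:drop}) yields $e^{-t}\le Ce^{-2t}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:aligned}]
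Put $N=db$. Take a finite family of aligned tensors that is $1/t$-separated in $h$, with functions $Z_Q$ as in (\ref{eqn:aligned}). We pass repeatedly to subfamilies. The \emph{cost} of a step is the logarithm of the factor by which the family shrinks. It suffices to reach a subfamily of diameter $t^C$ at total cost $CN\log t$. The volume bound then limits the original family to $t^{CN}$ members, and a maximal separated family is a net.

We use one observation twice. Let $\nu$ be a product tensor and $0\le\mu_j\le\nu_j$ with $\|\mu_j\|<1$. By multilinearity, $\nu$ is a convex combination of the tensors
\begin{equation}\label{eqn:vertex}
\nu^{\mu,y}=\prod_j\big(\mu_j+(1-\|\mu_j\|)\mathbf{e}_{y_j}\big),\qquad y_j\in\operatorname{supp}(\nu_j-\mu_j),
\end{equation}
where $\mathbf{e}_a$ is the point mass at $a$. Hence any linear inequality satisfied by $\nu$ is satisfied by one of them.

For a member $Q$, let $\lambda_j(a)$ be the power of two with $\lambda_j(a)<Q_j(a)\le2\lambda_j(a)$. By (\ref{eqn:vertex}), some $\nu_Q=\nu^{\lambda,y}$ satisfies
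\begin{equation}\label{eqn:nualigned}
\nu_Q(A_Q)\ge e^{-t}+t^{-1}\nu_Q(Z_Q>t),\qquad A_Q=\{|Z_Q|\le t\}.
\end{equation}
Make $y$ common to all members, at cost $d\log b$.

\textbf{Step 1: making $\lambda$ common.} If $N\le e^t$, each entry of $\lambda$ has at most $Ct$ possible values and we are done. So let $t<\log N$. Entries with $Q_j(a)>1/(2b)$ have $\lambda_j$-mass at least $1/4$ in each row $j$. Their positions and $\lambda$-values are determined by recording $\lfloor4b\lambda_j(a)\rfloor$ at these entries and zero elsewhere. There are at most $\binom{5b}b$ records per row, so we can make them common at cost $CN$. Let $U_0$ be the set of remaining entries $(j,a)$.

Suppose $\lambda$ is common outside $U_m\subset U_0$, where $|U_m|\le N2^{-m}$. Put $\gamma=C_12^{m+1}e^{4t}/N$ with $C_1$ large. Let $\mu$ equal $\lambda$ outside $U_m$ and $\lambda\wedge\gamma$ on $U_m$. Each entry of $\mu$ in $U_m$ has at most $C(t+m)$ possible values, and we make $\mu$ common. Applying (\ref{eqn:vertex}) to $\nu_Q$ gives $\nu'=\nu^{\mu,y'}$ with $\nu'(A_Q)\ge e^{-t}$. For each $j$, either $y'_j=y_j$ or $(j,y'_j)\in U_m$, so we can make $y'$ common at cost $|U_m|$.

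By Cauchy--Schwarz, the average of $\nu'(A_Q\cap A_{Q'})$ over ordered pairs is at least $e^{-2t}$. So for some $Q'$, a fraction at least $e^{-2t}/2$ of the members have $\nu'(A_Q\cap A_{Q'})\ge e^{-2t}/2$. Keep those. Let $\Delta_j=\log(Q_j/Q'_j)$. On $A_Q\cap A_{Q'}$ the sum $\sum_j\Delta_j(x_j)$ lies in a fixed interval of length $4t$.

Call $(j,a)$ \emph{bad} if $|\Delta_j(a)|>4t+1$. Outside $U_m$ we have $|\Delta_j|<1$. An interval of length $4t$ therefore misses either all bad values of $\Delta_j$ or all its values outside $U_m$. In either case it misses $\nu'_j$-mass at least $\nu'_j(\text{bad})/4$. By (T1),
\[
\sum_j\nu_j'(\text{bad})\le C_1e^{4t}.
\]
Hence the set $U_{m+1}\subset U_m$ of bad entries with $\mu_j(a)=\gamma$ has at most $N2^{-m-1}$ elements. Make it common, at cost $|U_m|$. At an entry of $U_m\setminus U_{m+1}$, either $\lambda=\mu$ is already common, or the entry is not bad and $\lambda$ has at most $Ct$ possible values. Make these common too.

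After at most $1+\log_2N$ rounds $U_m$ is empty. Since $t<\log N$, the total cost is at most
\[
\sum_{m\le\log_2N}C\big(t+N2^{-m}\log(t+m)\big)\le CN\log t.
\]

\textbf{Step 2: bounding the diameter.} Now $\nu=\nu_Q$ is common. Let $f_Q$ be the function $\sum_j\log(Q_j/\lambda_j)(x_j)$, centered under $\nu$. Its centered summands are bounded by one. For two members we have $|\Delta_j|\le\log2$ and $Q'_j\le2\nu_j$, so
\begin{equation}\label{eqn:htol2}
h(Q,Q')^2\le\sum_j\operatorname{Var}_{Q'_j}(e^{\Delta_j})\le8\sum_j\operatorname{Var}_{\nu_j}(\Delta_j)=8\|f_Q-f_{Q'}\|_{L^2(\nu)}^2.
\end{equation}
If $d<t^{36}$, this already gives diameter $t^C$.

Otherwise write $Z_Q=f_Q+c_Q-F$, with $F$ a common function and $c_Q$ a constant. By (\ref{eqn:nualigned}), some point lies in a fraction at least $e^{-t}$ of the sets $A_Q$. The corresponding $c_Q$ lie in an interval of length $2(t+d)$. So at cost $Cd$ we can make $\lfloor c_Q\rfloor$ common. Then (\ref{eqn:nualigned}) implies (\ref{eqn:drop}) with $G=F-\lfloor c_Q\rfloor+t$. Lemma \ref{lem:shrink} and (\ref{eqn:htol2}) finish the proof, at a further cost of $d$.
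\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Take all tuples in which $B^i$ belongs to the net of Lemma \ref{lem:aligned} at an integer level $t_i\ge T$, with $\prod t_i\le T^{4k}$. The number of level sequences is at most $T^{8k}\sum_l(\sum_{t\ge T}t^{-2})^l\le2T^{8k}$. Each gives at most $T^{CD}$ tuples.

Let $q=\sum w_iQ^i$. Mixing each factor with the uniform vector at weight $e^{-T}/d$ moves $q$ by at most $2e^{-T}$. We may therefore assume $Q^i_j(a)\ge e^{-T}/(db)$. Let $t_i$ be the least integer $t\ge T$ for which $Q^i$ and $Z_i=\log(w_iQ^i/r)$ satisfy (\ref{eqn:aligned}). It exists because $Z_i$ is bounded. The set $E=\{q>e^Tr\}$ has $r(E)\le e^{-T}$ and $q(E)\le\|q-r\|$.

Let $\chi_i$ be independent Bernoulli variables with means $\pi_i=e^{T-t_i}$, and put $g=\sum\chi_iw_iQ^i/\pi_i$. Only indices with $t_i>T$ contribute to $g-q$. For these, write $w_iQ^i\1_{E^c}=a_i+a'_i$, with $a_i$ supported on $\{Z_i<1-t_i\}$ and $a_i'$ on $\{|Z_i|\le t_i-1\}$. Minimality of $t_i$ gives $\sum\|a'_i\|\le e^{-T}+q(E)/T$. At each point,
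\[
\operatorname{Var}\sum_i\chi_ia_i/\pi_i\le\sum_ia_i^2/\pi_i\le e^{1-T}rq.
\]
Summing square roots over $\Omega$, and using $\E|\chi_i/\pi_i-1|\le2$ for the $a_i'$, we get
\[
\E\|(q-g)\1_{E^c}\|\le C(e^{-T/2}+\|q-r\|/T).
\]
Also $\E\|g\|=1$ and $\E\sum\chi_i\log t_i\le k\log T$. By Markov's inequality there is an outcome in which all three quantities are at most four times these bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pivot}]
Call a function $\phi$ of the coordinates in $S$ \emph{admissible} if $|\phi|\le1$ and $\langle\phi,R^l_S\rangle=0$ for all $l$. Put $v(\phi)=(\sqrt{w_i}\langle\phi,Q^i_S\rangle)_{i\le k}$. For admissible functions on different blocks,
\[
|\langle v(\phi),v(\phi')\rangle|=|\langle\phi\phi',q-r\rangle|\le\delta.
\]
Let $\tau=2k^2\sqrt\delta$. In each block choose $I_S$ and admissible $\phi_1,\ldots,\phi_{|I_S|}$ to maximize $|\det M|/\tau^{|I_S|}$, where $M=(v_i(\phi_a))_{i\in I_S,\,a\le|I_S|}$. The empty choice has value one.

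Comparison with the minors of $M$ shows that the entries of $M^{-1}$ are at most $1/\tau$ in absolute value. So the Gram matrix of the vectors $v(\phi_a)$ from one block has eigenvalues at least $\tau^2/k^2>k\delta$. If $\sum|I_S|>k$, any $k+1$ of the chosen vectors would have a positive definite Gram matrix, since the entries between blocks form a matrix of norm at most $k\delta$. This is impossible in $\mathbb{R}^k$.

Finally let $|\phi|\le1$ annihilate $F_S$, and let $i\notin I_S$. Adjoining $i$ and $\phi$ multiplies the determinant by $v_i(\phi)$, so $|v_i(\phi)|\le\tau$. The distance bound follows by duality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Fix a finite separated family. We apply Lemma \ref{lem:rank} three times, once for each entry of the minimum in $\Lambda(\eps)$.

\textbf{The entry $d$.} By (S2), $\sT$ is itself $(d+1)$-simple.

\textbf{The entry $\log(1/\eps)$.} Apply Lemma \ref{lem:thin} with $T=\lceil C\alpha^{-1}\log(2/\eps)\rceil$. Expand each $Q^i$ about $B^i$ to degree $T$, as in Lemma \ref{lem:taylor}(i). By (S1) and (S2) the resulting tensors lie in a $T$-simple set. By (\ref{eqn:fd}) the error in $\fd$ is at most $e^{-T}+C(e^{-T/2}/\delta+1/T)\le\alpha/4$.

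\textbf{The entry $\log k$.} Let $A=\lceil C_1(\log(3k)/\alpha)^3\rceil$ with $C_1$ large. We construct an $A$-simple set of approximants. By the first bound we may assume $d\ge A$. Write $r=\sum w'_lR^l$. For a member $q=\sum w_iQ^i$ put $\omega_i=w_i/\delta$. Call component $i$ \emph{light} if $\omega_i\le e^A$, \emph{heavy} if $\omega_i>\max\{e^A,(dk)^{20}\}$, and \emph{intermediate} otherwise.

Each component will be discarded or expanded to degree $3A$ about a base point. In either case the error will be at most $8\delta e^{-A}$ outside a set of $r$-mass $e^{-A}$. By (\ref{eqn:fd}) the total error is then at most $9ke^{-A}\le\alpha/4$. For this it suffices to meet the hypothesis of Lemma \ref{lem:taylor} with $\rho=1/2$ for the light components we keep, and with $\rho=\omega_i^{-1/A}$ for the intermediate and heavy ones.

\emph{Light components.} The set $E_i=\{Q^i>e^Ar\}$ has $r(E_i)\le e^{-A}$. If $Q^i(E_i^c)\le e^{-2A}$, discard the component. Otherwise $\|Q^i\wedge r\|\ge e^{-3A}$, so $\|Q^i\wedge R^l\|\ge e^{-4A}$ for some $l$. Then $h(Q^i,R^l)^2\le8A$ by (\ref{eqn:hell}). By the volume bound and $\log k\le d$, a fixed list of $A^{Cdb}$ base points suffices.

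\emph{Intermediate components.} These exist only if $(dk)^{20}>e^A$, which forces $d\ge k^4$. Round $\omega_i$ down to a power of two $\omega$, for which there are at most $C\log d$ choices. Put $\eta=2k^2\omega^{-1/2}$ and $\rho_0=\sqrt{6k\eta}\le\omega_i^{-1/A}$. Let $\sZ$ be the set of product tensors that have weight at least $\omega\delta$ in some $q\in\sT$ with $\|q-r\|\le\delta$. For $J\subset[d]$, consider the least number of parts of $h$-diameter at most $\rho_0$ into which $\{Q_J:Q\in\sZ\}$ can be split. Let $N(\ell)$ be the largest logarithm of this number over $|J|\le\ell$.

For $\ell<2k$ the volume bound gives $N(\ell)\le Ckb\log(1/\eta)$. If $|J|=\ell\ge2k$, fix $2k$ disjoint blocks in $J$ of size $\lfloor\ell/2k\rfloor$. By Lemma \ref{lem:pivot}, each $Q\in\sZ$ has $k$ blocks without pivots. On such a block $Q_S$ is within $\eta$ of $\operatorname{span}_lR^l_S$. Tensors with this property split into $(C/\eta)^k$ parts of $\ell^1$-diameter at most $3\eta$, and hence of squared $h$-diameter at most $6\eta$.

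Split $\sZ$ by the choice of the $k$ blocks, by the parts on those blocks, and by the part on the remaining at most $3\ell/4$ coordinates. The pieces have diameter at most $\sqrt2\rho_0$, and each splits into $C^{\ell b}$ pieces of diameter at most $\rho_0$. Therefore
\[
N(\ell)\le N(3\ell/4)+Ck^2\log(1/\eta)+C\ell b.
\]
Since $\log(1/\eta)\le C\log d$ and $k\le d^{1/4}$, we obtain $N(d)\le Cdb$. So $e^{Cdb}$ base points suffice. By (S1) and (S2), the sums of the truncated light and intermediate components lie in an $A$-simple set.

\emph{Heavy components when $k\le b\sqrt d$.} Put $\eta_i=2k^2\omega_i^{-1/2}\le\omega_i^{-1/3}$. Partition $[d]$ into at most $2d^{1/4}$ blocks of size at most $2d^{3/4}$, and apply Lemma \ref{lem:pivot}. For $j\in S$, let $B^i_j$ be the $j$th marginal of a point of $F_S$ closest to $Q^i_S$. Then
\[
\sum_j\|Q^i_j-B^i_j\|\le d\eta_i\le\omega_i^{-1/A}/2,
\]
so Lemma \ref{lem:taylor}(ii) applies.

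There are at most $2^{dk}$ choices of pivot sets. For each, the $B^i_j$ are quadratic polynomials in the following inner variables: the entries of the $Q^l_j$ with $l\in I_S$ and $j\in S$, and the coefficients of the closest points. There are at most $2kbd^{3/4}+4k^2d^{1/4}\le6Dd^{-1/4}$ of these. The truncated sum has degree at most $2d$ in them, and degree at most $3A+1$ in the outer variables $w_i$ and $y^i_j=Q^i_j-B^i_j$. Now (S1) and (S2) finish this case.

\emph{Heavy components when $k>b\sqrt d$.} Let $m=\lceil\log_2k\rceil+2$. Then $\log(bd)\le2m$, and $A/m^3$ is as large as we wish if $C_1$ is large. In particular $d\ge m^3$. Partition $[d]$ into blocks with sizes in $[m^2,2m^2]$, and apply Lemma \ref{lem:pivot}.

Fix a heavy $i$ and a block $S$. Consider tuples $z=(z_j)_{j\in S}$ of real vectors whose entries sum to one, with distance $|z-z'|=\max_j\|z_j-z'_j\|$. Let $\sZ$ be the set of tuples for which $\prod z_j$ is within Euclidean distance $\eta_i$ of $F_S$. It contains $z^*=(Q^i_j)_{j\in S}$. Put $\theta=\eta_i^{1/(2m)}$. Since $\log(1/\eta_i)\ge\frac13\log\omega_i\ge A/3$,
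\begin{equation}\label{eqn:theta}
dm\theta\le\omega_i^{-1/A}/2,\qquad(\theta/12)^m>b^{m^2}\eta_i.
\end{equation}
We claim that there are $z^0\in\sZ$ with $|z^0-z^*|\le(m-1)\theta$ and $J\subset S$ with $|J|<m$ such that
\begin{equation}\label{eqn:isolated}
\text{no }z\in\sZ\text{ with }z_J=z^0_J\text{ has }|z-z^0|=\theta.
\end{equation}
Suppose not, and grow a binary tree of depth $m$ from the root $(z^*,\emptyset)$. At a node $(z,J)$, choose $z'\in\sZ$ with $z'_J=z_J$ and $|z'-z|=\theta$, and choose $j$ attaining this distance. The children are $(z,J\cup\{j\})$ and $(z',J\cup\{j\})$. All factors in the tree have norm between one and two.

A linear combination of the tensors at the leaves below this node has the form $G=z_j\otimes X+z'_j\otimes X'$. Summing out coordinate $j$ gives $\|X+X'\|\le\|G\|$. Since $(z_j-z'_j)\otimes X=G-z'_j\otimes(X+X')$, we get $\theta\|X\|\le3\|G\|$, and likewise for $X'$. Hence
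\[
\|G\|\ge(\theta/12)\big(\|z_j\otimes X\|+\|z'_j\otimes X'\|\big).
\]
By induction, a combination of all leaves with coefficient vector $a$ has norm at least $(\theta/12)^m\|a\|$. But $2^m>\dim F_S$, so some nontrivial combination is orthogonal to $F_S$. Its Euclidean norm is at most $\eta_i\|a\|$, so its $\ell^1$ norm is at most $b^{m^2}\eta_i\|a\|$. This contradicts (\ref{eqn:theta}) and proves the claim.

Choose a basis of $F_S$ among its spanning tensors. Let $\Gamma(z)$ be the Gram determinant of this basis together with $\prod z_j$. It is a positive multiple of the squared Euclidean distance from $\prod z_j$ to $F_S$. Freeze $z_J=z^0_J$, and let $\zeta$ list the first $b-1$ entries of each other $z_j$. By (\ref{eqn:isolated}), $\Gamma(z^0)$ is smaller than the minimum of $\Gamma$ on the compact sphere $|z-z^0|=\theta$. So for all small $\gamma>0$, the minimum of $\Gamma+\gamma\sum_l\zeta_l^{4m^2+2}$ over the corresponding ball is attained in its interior. Take a minimizer as $(B^i_j)_{j\in S}$. Our family is finite, so one $\gamma$ serves for all $q,i,S$. We have $\|Q^i_j-B^i_j\|\le m\theta$, and Lemma \ref{lem:taylor}(ii) applies by (\ref{eqn:theta}).

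It remains to bound $H(s)$ for the truncated sums. Fix the heavy indices, pivots, bases and sets $J$, for which there are $2^{Cdk}$ choices. The inner variables are the entries of the pivot factors and of the frozen vectors. Their number is $D'\le2m^2bk+D/m\le3D/m$. The base points satisfy
\[
\zeta_l^{4m^2+1}=-\frac{\partial_{\zeta_l}\Gamma}{\gamma(4m^2+2)}.
\]
The right side has total degree less than $4m^2$ in $\zeta$, and at most $12km^2$ in the inner variables. Substituting this identity lowers the total degree in $\zeta$. So a polynomial of degree $sd$ in the base points reduces to one of degree at most $4m^2$ in each $\zeta_l$, and of degree at most $s\Delta$ in the inner variables, where $\Delta=13dkm^2$. There are at most $D$ variables $\zeta_l$ over all $i$ and $S$. Including the outer variables, we obtain
\[
H(s)\le(4m^2+1)^D\binom{s\Delta+D'}{D'}\binom{(3A+1)s+2D}{2D}.
\]
Since $\log\Delta\le Cm$, the set is $A$-simple by the estimate in (S2). An application of (S1) completes the proof.
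\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
In Lemma \ref{lem:thin}, replace each $Q^i$ by $B^i$ and round each $v_i$ down to a multiple of $1/(kT)$. This moves $g$ by at most $9/T$ and leaves at most $T^{CD}$ possibilities. Put $M=e^{T/2}$. Since $Mr(E)\le e^{-T/2}$, the functions $q\wedge Mr$, $q\in\sT$, have a $C/T$-cover of this size. Positive tensors are dense in $\sT$. So there is a set $\sN(r,T)\subset\sT$ of at most $T^{CD}$ positive histograms such that every $q\in\sT$ has some $g\in\sN(r,T)$ with
\begin{equation}\label{eqn:net}
\|q\wedge Mr-g\wedge Mr\|\le C/T.
\end{equation}

Given such a set $\sN$ and fresh samples $X_1,\ldots,X_m$, start from uniform weights $\pi_1$ and put
\[
\bar g_s=\sum_{g\in\sN}\pi_s(g)g,\qquad
\pi_{s+1}(g)=\frac{\pi_s(g)}2\Big(1+\frac{g(X_s)}{\bar g_s(X_s)}\Big),\qquad
r'=\frac1m\sum_{s\le m}\bar g_s.
\]
The weights continue to sum to one, so $\pi_{m+1}(g)\le1$. Take logarithms and expectations, and use the convexity of $x\mapsto\log(1+a/x)$. This gives
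\begin{equation}\label{eqn:regret}
\E\int p\log(1+g/r')\le1+m^{-1}\log|\sN|\qquad\text{for each }g\in\sN.
\end{equation}

Let $T_j=4^j\lceil1/\eps\rceil$ and $M_j=e^{T_j/2}$ for $0\le j\le db$, and let $r_{db}$ be the uniform density. For $j=db,\ldots,1$, obtain $r_{j-1}$ by this procedure from $\sN(r_j,T_j)$ and $\lceil2^{-j}D\eps^{-2}\rceil$ fresh samples. Output $\sL=\sN(r_0,T_0)$.

Let $q$ attain $\opt(p)$. Put $\psi_j=p\wedge q\wedge M_jr_j$ and $e_j=\int(p\wedge q-\psi_j)$. Then $e_{db}=0$, because the density $q$ is at most $b^d\le M_{db}$. By (\ref{eqn:net}) there is $g_j\in\sN(r_j,T_j)$, determined by $r_j$, with $\int(\psi_j-g_j)_+\le C/T_j$. Consequently
\[
e_{j-1}\le e_j+C/T_j+\int p\,\1\{g_j>M_{j-1}r_{j-1}\}.
\]
By (\ref{eqn:regret}), the last term has expectation at most $(2/T_{j-1})(1+C2^j\eps^2\log T_j)\le C\eps j2^{-j}$. Summing gives $\E e_0\le C\eps$. Finally,
\[
\|p-g_0\|=2-2\int p\wedge g_0\le\opt(p)+2e_0+C\eps.\qedhere
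\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $d'=\lceil d/2\rceil$, $b'=\lfloor b/2\rfloor$ and $N=d'b'\ge db/6$. Let $\nu$ be uniform on $[2b']^{d'}$. On $[-1,1]^{d'\times b'}$ use the inner product $\langle\theta,\theta'\rangle=N^{-1}\sum\theta_{ja}\theta'_{ja}$, with norm $|\cdot|$. For $0<\lambda\le d'$ define product densities with respect to $\nu$ by
\[
L_\theta(x)=\prod_j\Big(1+(-1)^{x_j}\sqrt{\lambda/d'}\ \theta_{j,\lceil x_j/2\rceil}\Big).
\]
Let $L^{(l)}_\theta$ be the part of degree $l$ in $\theta$. Parts of different degrees are orthogonal in $L^2(\nu)$, and
\begin{equation}\label{eqn:gen}
\sum_lz^l\langle L^{(l)}_\theta,L^{(l)}_{\theta'}\rangle_\nu=\prod_j(1+za_j),\qquad
\sum_ja_j=\lambda\langle\theta,\theta'\rangle,\qquad\sum_ja_j^2\le\lambda^2/d',
\end{equation}
where $a_j=(\lambda/N)\sum_a\theta_{ja}\theta'_{ja}$. For uniform $\theta$ and fixed $x$, the first four moments of $L_\theta(x)$ are
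\begin{equation}\label{eqn:moments}
1,\qquad\Big(1+\frac\lambda{3d'}\Big)^{d'},\qquad\Big(1+\frac\lambda{d'}\Big)^{d'},\qquad\Big(1+\frac{2\lambda}{d'}+\frac{\lambda^2}{5d'^2}\Big)^{d'}.
\end{equation}

\textbf{A common reduction.} Let $\Theta=(\theta_{g,i})_{g\le G,\,i\le s}$ be independent and uniform, where $G\le k$ and $Gs\ge k/4$. Put $S_g=(\sigma\sqrt s)^{-1}\sum_i(L_{\theta_{g,i}}-1)$, and let $\tau=C_0\eps$ with $C_0$ large. To sample from $p_\Theta$, choose $g$ uniformly, encode it in the first $\lfloor d/2\rfloor$ coordinates, and draw the other coordinates from $(1+\tau S_g)\nu$. In both cases below the parameters $\lambda,\sigma,s,G$ will ensure $p_\Theta\in\sT$ and $\E S_g(x)^4\le C$. Bounding relative entropy by $\chi^2$, the mutual information between $\Theta$ and the data is then at most $Cn\tau^2$.

Divide $[-1,1]$ into $K$ equal intervals, and let $W$ record the interval of every entry of $\Theta$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $W$ and the data, and define $S'_g$ from it. The triangle inequality and H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ give
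\begin{equation}\label{eqn:risk}
2\E\|V_n-p_\Theta\|\ge\E\|p_\Theta-p_{\Theta'}\|\ge c\tau\Big(\frac1G\sum_g\E\|S_g-S'_g\|_{L^2(\nu)}^2\Big)^{3/2}.
\end{equation}
Given $W$, the $\theta_{g,i}$ are independent and uniform on cubes of side $2/K$. A ball of $|\cdot|$-radius $\beta$ has volume at most $(5\beta)^N$, and hence conditional probability at most $(3K\beta)^N$. Suppose $3K\beta\le1/16$. Fano's inequality gives
\[
P(|\theta_{g,i}-\theta'_{g,i}|\le\beta)\le\frac{I(\theta_{g,i};\theta'_{g,i}\mid W)+\log2}{N\log(1/(3K\beta))}.
\]
By independence and data processing, these informations sum to at most $Cn\tau^2$. Call $(g,i)$ \emph{far} if $|\theta_{g,i}-\theta'_{g,i}|>\beta$. The expected fraction of far indices is at least $1/2$ whenever
\begin{equation}\label{eqn:few}
n\le cD\tau^{-2}\log(1/(3K\beta)).
\end{equation}
It suffices to show that the average in (\ref{eqn:risk}) is then at least an absolute constant, since we can choose $C_0$ accordingly. Let $\lambda^*=\frac14\min\{d^{1/4},\log k,\log(1/\eps)\}$, and let $\lambda_0$ be a large absolute constant chosen after $C_0$.

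\textbf{Case $\lambda^*<\lambda_0$.} Here $\log\Lambda(\eps)\le C$. Take $s=K=1$, $G=k$, $\beta=1/48$, $\sigma=\tau$ and $\lambda=\tau^2\le1$. Then $1+\tau S_g=L_{\theta_{g,1}}$, so $p_\Theta\in\sT$, and the hypothesis on $n$ implies (\ref{eqn:few}). Expanding (\ref{eqn:moments}), the constant and linear terms in $\lambda$ cancel in $\E(L_\theta-1)^4$. Thus $\E S_g(x)^4\le C$. The parts of degree one give $\|S_g-S'_g\|_2^2\ge|\theta_{g,1}-\theta'_{g,1}|^2$, so the average is at least $\beta^2/2$.

\textbf{Case $\lambda^*\ge\lambda_0$.} Take $\lambda=\lambda^*$ and
\[
s=\lceil e^{3\lambda}\rceil,\quad G=\lfloor k/(s+1)\rfloor,\quad\sigma=e^{\lambda/6},\quad K=\lceil\lambda^{1/4}\rceil,\quad\beta=\lambda^{-1/3}.
\]
Since $\tau\sqrt s\le1$, the density $1+\tau S_g$ is a convex combination of $1$ and $s$ product densities. So $p_\Theta\in\sT$. By independence and (\ref{eqn:moments}), $\E S_g(x)^4\le3+2e^{3\lambda}/(s\sigma^4)\le5$. Also $\log(1/(3K\beta))\ge c\log\lambda\ge c\log\Lambda(\eps)$, so (\ref{eqn:few}) holds.

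Fix $g$ and drop it from the notation. Below, $o(\cdot)$ refers to $\lambda\to\infty$. We have $N\ge d'\ge\lambda^4$. By Hoeffding's inequality, except with probability $6s^2e^{-\lambda^2/2}\le1/4$, all $|\theta_i|^2$ and $|\theta'_i|^2$ are within $1/\lambda$ of $1/3$, and $|\langle\theta_i,\theta_{i'}\rangle|\le1/\lambda$ for $i\neq i'$. Work on this event. Let $\Pi$ be the orthogonal projection onto the parts of degree at least $\lambda/6$.

For $\theta\in\{\theta_i,\theta'_i\}$, (\ref{eqn:gen}) at $z=1$ and $z=1/2$ gives
\[
\|L_\theta\|_2^2\ge e^{-2}\sigma^2,\qquad\|L_\theta-\Pi L_\theta\|_2^2\le2^{\lambda/6}e^{\lambda/6+1}=o(\sigma^2).
\]
If $i$ is far, then $\langle L_{\theta_i},L_{\theta'_i}\rangle_\nu\le\exp(\lambda/3+1-\lambda^{1/3}/2)=o(\sigma^2)$. Hence $\|\Pi(L_{\theta_i}-L_{\theta'_i})\|_2^2\ge\sigma^2/4$.

Now let $i\ne i'$, $\theta\in\{\theta_i,\theta'_i\}$ and $\tilde\theta\in\{\theta_{i'},\theta'_{i'}\}$. Then $|\langle\theta,\tilde\theta\rangle|\le1/\lambda+4/K\le5\lambda^{-1/4}$. Since $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$, the product in (\ref{eqn:gen}) has modulus at most $e^{5\lambda+1}$ on the circle $|z|=\lambda^{1/4}$. By Cauchy's estimate,
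\[
|\langle\Pi L_\theta,\Pi L_{\tilde\theta}\rangle_\nu|\le e^{5\lambda+1}\sum_{l\ge\lambda/6}\lambda^{-l/4}\le1/s.
\]
Expanding the square therefore gives
\[
\|S-S'\|_2^2\ge\|\Pi(S-S')\|_2^2\ge\frac{\#\{i\text{ far}\}}{4s}-\frac4{\sigma^2}.
\]
After allowing for the exceptional event, the average in (\ref{eqn:risk}) is at least $1/16-4/\sigma^2\ge1/20$.
\end{proof}
\end{document}
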